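# On counting clusters with shared random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of Personalized PageRank (PPR) for many sources save work by sharing random walks. Each source pushes probability mass forward, and one pool of walks then serves all of the residual vectors. Vial and Subramanian showed that the size of this pool is governed by the $L_{\infty,1}$ norm of the residual matrix, and observed that this norm is small when the sources are clustered. We ask what the norm measures when the pushes are chosen as well as possible.

We show that it counts clusters, in every directed graph. Call a set a $t$-cluster if, from some node, the walk needs at least $t$ steps on average to leave it. When every node is a source, the optimal norm after pushing to depth $Ct$ is at most the maximum number of disjoint $t$-clusters, where $C$ is an absolute constant. At depth $\epsilon t$ it is at least $1-\epsilon$ times that number. A constant-factor version holds for arbitrary source sets. The proof also yields higher-order Cheeger inequalities for escape times with no loss in $k$. In particular, a reversible chain with $k$-th Laplacian eigenvalue $\lambda_k$ has $k$ disjoint $\Omega(1/\lambda_k)$-clusters, and a two-sided version in the supremum norm holds for all finite chains. Finally, we obtain a constant-factor approximation algorithm for $k$-way clustering by escape time.

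## 1 Introduction

Random walks are used both to rank the nodes of a network and to find its communities. The two uses interact. Walks from nodes of one community soon look alike, so samples drawn for one node should be reusable for the others.

Vial and Subramanian [16] turned this idea into an estimator for Personalized PageRank (PPR). Each source $s\in S$ runs a forward dynamic program (DP), which leaves a residual vector $r^s$. The source then needs a number of walks from each node $v$ proportional to $r^s(v)$. Because walks are shared, the total is proportional to
$$\|R_S\|_{\infty,1}=\sum_{v}\max_{s\in S}r^s(v).$$
They interpret this quantity, with normalized rows, as a measure of clustering. Their evidence consists of experiments relating it to conductance and a theorem for a stochastic block model.

As defined in [16], the quantity depends on one particular push rule. Optimizing over the pushes gives an invariant of the graph and the sources, and we ask which invariant it is. Well-separated communities clearly cannot share walks. Are they the only obstruction, even in a directed graph with no planted structure and no spectral gap?

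**Our contributions:** We show that they are, provided clusters are defined by escape time.

1. In Section 4, we treat arbitrary source sets. Up to constants, the optimal number of shared walks is the maximum number of sources whose walks can be confined to disjoint sets.
2. In Section 5, we let every node be a source and remove the constant factor from the count. Walks and clusters then agree up to a constant change of time scale, however many clusters there are. We deduce a two-sided relation with conductance for Eulerian graphs.
3. In Section 6, we apply the method to graph partitioning. We characterize the best $k$-way escape time of any finite Markov chain up to absolute constants, bound it below using eigenvalues, and approximate it within a constant factor in polynomial time.

Sections 2 and 3 give definitions and related work, and Section 7 concludes. Proofs are in the appendices.

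## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges and positive out-degrees, and let $P$ be its random walk matrix. Measures are nonnegative row vectors, functions are column vectors, and vector inequalities are entrywise. We write $|\mu|=\mu(V)$, and $e_s$ for the unit mass at $s$. For a teleport probability $\alpha\in[0,1)$, put
$$L=I-(1-\alpha)P. \tag{1}$$
When $\alpha>0$, the PPR vector of $s$ is $\pi_s=\alpha e_sL^{-1}$.

**Forward DP.** The forward DP [1, 16] starts with residual $e_s$. Pushing mass $a$ from $v$ subtracts $a\,e_vL$ from the residual and adds $\alpha a\,e_v$ to the settled part. We allow a push to move only part of the residual at a node. Accordingly, a *DP state* for $s$ is a measure $x$ whose *residual*
$$r=e_s-xL$$
is nonnegative. Here $x(v)$ is the total mass pushed from $v$. For $\alpha>0$, the pairs $(p,r)=(\alpha x,r)$ are exactly the nonnegative solutions of the invariant $\pi_s=p+\sum_v r(v)\pi_v$ on which the estimator of [16] rests.

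The *depth* of the state is $|x|$, the average number of steps through which the mass has been pushed. For example, $t$ rounds of power iteration have depth at most $t$. We define
$$K_S(t)=\min\Big\{\sum_v\max_{s\in S}r^s(v)\ :\ \text{each } r^s \text{ is the residual of a DP state for } s \text{ of depth at most } t\Big\}.$$
Since $|r|=1-\alpha|x|$, normalizing the residuals as in [16] changes this sum by a factor of at most $1/(1-\alpha t)$ when $\alpha t<1$.

**Laplacians.** A *Laplacian* is a real $V\times V$ matrix $L$ with nonpositive off-diagonal entries and nonnegative row sums. DP states and $K_S$ make sense for any Laplacian, and residuals always have mass at most 1.

Let $X$ be the continuous-time chain that jumps from $u$ to $v$ at rate $-L(u,v)$ and is killed at rate $(L\mathbf 1)(u)$. A killed chain lies outside $V$, where all functions are taken to be zero. Set
$$\Pi_\kappa=\kappa(\kappa I+L)^{-1}.$$
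Its rows give the law of $X$ at an independent exponential time of mean $1/\kappa$, and $L\Pi_\kappa=\kappa(I-\Pi_\kappa)$.

**Clusters.** For $A\subset V$, let $\tau_A$ be the first time at which $X\notin A$, and define
$$h_A(s)=\mathbb E_s\tau_A,\qquad \operatorname{esc}(A)=\max_s h_A(s).$$
For the Laplacian (1), $h_A(s)$ is the expected number of steps until the walk leaves $A$ or teleports. If $\alpha>0$, then $\alpha h_A(s)$ is the probability that it teleports before leaving $A$.

We call $A$ a *$t$-cluster* if $\operatorname{esc}(A)\ge t$. For $t>0$, let $N_S(t)$ be the maximum number of disjoint sets $A_i$, each containing a source $s_i\in S$ with $h_{A_i}(s_i)\ge t$. We omit the subscript $S$ when $S=V$. For $1\le k\le n$, the *$k$-way escape time* is
$$t_k=\max_{A_1,\dots,A_k\ \text{disjoint}}\ \min_i\operatorname{esc}(A_i)\in(0,\infty].$$
Escape time is monotone under inclusion, so one may equally maximize over partitions.

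**Covers.** We will use the class $\mathcal F=\{f\ge0: Lf\le\mathbf 1\}$ to describe DP states dually.

**Lemma 1.** *Let $\mu$ be a measure. A source $s$ has a DP state of depth at most $t$ with residual at most $\mu$ if and only if $f(s)\le\mu f+t$ for all $f\in\mathcal F$.*

*Proof.* See Appendix A. ∎

Call $\mu$ a *$t$-cover* if $\max f\le\mu f+t$ for all $f\in\mathcal F$. By Lemma 1, $K(t)$ is the least mass of a $t$-cover.

## 3 Related Work

The relevant work falls into three groups.

The first concerns PPR. Forward pushing appears in [1], bidirectional estimation in [8], and the walk sharing scheme studied here in [16]. Instance optimality for a single pair is studied in [3]. For a stochastic matrix, $\|\cdot\|_{\infty,1}$ is also known as the Shtarkov sum or max-Doeblin coefficient, and its logarithm is the maximal leakage [11]. For a single channel, related fractional quantities can be rounded to disjoint decoding sets with a constant loss [2]. Our sets must instead confine whole trajectories.

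The second concerns stopping rules. For $\alpha=0$, the least $t$ with $K(t)=1$ is the *forget time* of Lovász and Winkler [10], and Lemma 1 is a form of the duality underlying their theory. Peres and Sousi [14] and Oliveira [13] relate mixing times to hitting times of large sets. The distinction between one cluster and two belongs to this classical theory. Our contribution is its extension to every $k$, with constants independent of $k$.

The third concerns multiway partitioning. For undirected graphs, the higher-order Cheeger inequalities of [6, 9] produce many sets of small conductance from many small eigenvalues. Li [7] recently obtained exactly $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log(k+1)})$, and the logarithm is necessary. The bounds on Dirichlet eigenvalues in [6] give $t_k\ge1/(\mathrm{poly}(k)\lambda_k)$, or a polylogarithmic loss if a constant fraction of the sets is given up. Since the logarithm in [7] is necessary, any argument through Dirichlet eigenvalues must lose a factor $\log k$. Boyd et al. [4] partition directed graphs by escape times averaged over the starting node, using methods that converge to local optima.

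Our proofs borrow three classical ideas: small sets in the sense of Doeblin [12], and, from operator theory (see [15]), changes of density and the dimension bound for a space on which the $L^2$ and $L^\infty$ norms are comparable.

## 4 Arbitrary source sets

We begin in the setting of [16]. Depth $\eta/\alpha$ means that the forward DP settles at most a fraction $\eta$ of each source's mass.

**Theorem 2.** *Let $L$ be given by (1) with $\alpha>0$. For every $S\subset V$ and $0<\gamma<\eta<1$,*
$$\gamma\,N_S\!\Big(\frac{\eta+\gamma}{\alpha}\Big)\ \le\ K_S\!\Big(\frac\eta\alpha\Big)\ \le\ \frac{2}{\gamma^2}\,N_S\!\Big(\frac{\eta-\gamma}{\alpha}\Big).$$

*Proof.* See Appendix B. ∎

For example, let the DP settle at most half of the mass, and take $\gamma=1/4$. If $k$ sources can be confined to disjoint sets with probability $3/4$ each, then $K_S\ge k/4$. If no $k+1$ sources can be so confined with probability $1/4$ each, then $K_S\le32k$. The constants do not depend on the graph, on $|S|$, or on $\alpha$.

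## 5 All sources

We now take $S=V$, as when one pool of walks is precomputed for all future queries. Unless stated otherwise, $L$ is an arbitrary Laplacian.

### 5.1 Walks count clusters

**Theorem 3.** *There is an absolute constant $C$ such that, for every Laplacian, every $t>0$ and every $\epsilon\in(0,1)$,*
$$K(Ct)\ \le\ N(t)\ \le\ \frac{K(\epsilon t)}{1-\epsilon}.$$

*Proof.* See Appendix D. ∎

Some remarks are in order.

- The first inequality is the main one. It has no factor in front of $N(t)$, and $C$ does not depend on $N(t)$. Our proof gives $C=10^8$, which we have not tried to optimize.
- If $N$ equals $k$ throughout $[t/C,\,t/\epsilon]$, then $(1-\epsilon)k\le K(t)\le k$. The theorem itself assumes no such plateau.
- The result concerns the best push schedule, rather than the greedy schedule of [16]. Also, depth measures how far mass is pushed. The running time of the DP depends in addition on the number of edges touched.

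### 5.2 The decomposition

Replacing $L$ by $tL$ divides all depths and escape times by $t$, so we may take $t=1$. Fix
$$D=342,\qquad D'=17220\,D.$$
The first step is a local search that loses a factor $6/5$ in the count.

**Lemma 4.** *Every Laplacian has, for some $\ell\ge0$, a family of $\ell$ disjoint 1-clusters and a $D$-cover of mass at most $\frac65\ell$.*

To recover this loss, we try to shrink the cover by a factor $3/4$ and push deeper. This can fail, since an isolated community needs a full unit of mass at any depth. We show that it fails only when some cluster can be served by a single probability measure.

A *core* is a triple $(A,B,\nu)$, with $A\subset B\subset V$ and $\nu$ a probability measure, such that:

- **(C1)** $A$ is a 1-cluster;
- **(C2)** $\mathbb P_s(\tau_B>1)\ge\frac12$ for every $s\in A$;
- **(C3)** every $s\in B$ has a DP state of depth at most $2D$ with residual at least $\frac23\nu$.

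**Lemma 5.** *If $\mu$ is a $D$-cover, then either $\frac34\mu$ is a $D'$-cover or a core exists.*

Algorithm 1 removes cores until shrinking succeeds.

> **Algorithm 1:** `Decompose`$(L)$
>
> 1. Set $U=\emptyset$ and $j=0$.
> 2. If $U=V$, stop with $\ell=0$ and $\mu_0=0$. Otherwise let $L_U$ be $L$ with the rows and columns of $U$ deleted.
> 3. Apply Lemma 4 to $L_U$, obtaining $\ell$ clusters and a cover $\mu$.
> 4. If $\mu_0=\frac34\mu$ is a $D'$-cover for $L_U$, name these clusters $A_{j+1},\dots,A_{j+\ell}$ and stop.
> 5. Otherwise increase $j$, let $(A_j,B_j,\nu_j)$ be a core for $L_U$ from Lemma 5, add $A_j$ to $U$, and return to line 2.

**Proposition 6.** *Algorithm 1 returns disjoint 1-clusters $A_1,\dots,A_{j+\ell}$, cores $(A_i,B_i,\nu_i)$ of $L$ for $i\le j$, and a measure $\mu_0$ with $|\mu_0|\le\frac9{10}\ell$. Let $U=A_1\cup\dots\cup A_j$. If a real function $g$ and a number $b$ satisfy $Lg\le\mathbf 1$, $\ 0\le b<\max g$, and $g\le b$ on $U$, then*
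$$\mu_0(\{g>b\})\ \ge\ 1-\frac{D'}{\max g-b}. \tag{2}$$

*Proof of Lemmas 4 and 5 and Proposition 6.* See Appendix C. ∎

Thus each core costs exactly one unit, and the remaining clusters cost at most $9/10$ each. This margin absorbs the errors in all of the later arguments.

### 5.3 Relation to conductance

Let $G$ be Eulerian, meaning that in-degrees equal out-degrees. For nonempty $A$, let $\Phi(A)$ be the number of edges leaving $A$ divided by the total out-degree of $A$. Let $M(\phi)$ be the maximum number of disjoint sets with $\Phi\le\phi$.

**Corollary 7.** *Let $G$ be Eulerian, let $L$ be given by (1), and suppose $t>0$ and $\alpha t\le1/8$. Then*
$$\frac12\,M\Big(\frac1{8t}\Big)\ \le\ K(t)\ \le\ M\Big(\sqrt{C(2+\ln m)/t}\Big).$$

*Proof.* See Appendix D. ∎

The logarithm cannot be removed. Take a bounded-degree expander, $\alpha=0$, and $t$ a small multiple of $\log n$. There are $n^{\Omega(1)}$ disjoint balls of radius $2t$, and each is a $2t$-cluster, so $K(t)=n^{\Omega(1)}$. Yet no two disjoint sets both have conductance below a fixed constant. Conductance therefore accounts for only part of the cost of sharing.

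## 6 Application: Cheeger inequalities without loss in $k$

For a reversible chain, the $k$-th eigenvalue of $L$ is a min-max value in $\ell^2$. Its analogue in the supremum norm is defined for every Laplacian:
$$\lambda_k^\infty=\min_{\substack{\mathcal G\subset\mathbb R^V\\ \dim\mathcal G=k}}\ \max_{g\in\mathcal G\setminus\{0\}}\frac{\|Lg\|_\infty}{\|g\|_\infty}.$$
Below, $c>0$ is an absolute constant, $1/\infty=0$, and $1/0=\infty$.

**Theorem 8.** *For every Laplacian and every $1\le k\le n$,*
$$\frac{c}{t_k}\ \le\ \lambda_k^\infty\ \le\ \frac{12}{t_k}.$$

*Proof.* See Appendix E. ∎

The same index appears on both sides. There is no square root, no factor depending on $k$, and no reversibility assumption.

We next turn to ordinary eigenvalues. List those of $L$ with algebraic multiplicity, so that $|\lambda_1|\le\dots\le|\lambda_n|$. Call $L$ *reversible* if $L\mathbf 1=0$ and $L$ is self-adjoint in $\ell^2(\omega)$ for some strictly positive measure $\omega$.

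**Theorem 9.** *Let $1\le k\le n$.*

*(a) If $L$ is reversible, then $t_k\ge c/\lambda_k$.*

*(b) For every Laplacian and every $\epsilon\in(0,1)$, we have $t_{\lceil(1-\epsilon)k\rceil}\ge c\,\epsilon^3/|\lambda_k|$.*

*Proof.* See Appendix F. ∎

Part (a) shows that the logarithmic loss, unavoidable for conductance and for Dirichlet eigenvalues, disappears for escape times. It does not imply the conductance bound of [7]. In part (b), the modulus cannot be replaced by the real part. On a directed cycle with $2\le k\le n/2$, both $1/t_k$ and $|\lambda_k|$ have order $k/n$, whereas $\operatorname{Re}\lambda_k$ has order $(k/n)^2$.

Finally, the clusters can be found efficiently.

**Theorem 10.** *Given a rational Laplacian and $1\le k\le n$, a deterministic polynomial-time algorithm finds $k$ disjoint sets, each with escape time at least $c\,t_k$.*

*Proof.* See Appendix E. ∎

## 7 Conclusions

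The clustering quantity of [16], once optimized over the forward DP, counts the disjoint sets that can hold a random walk. The decomposition behind this fact also gives higher-order Cheeger inequalities for escape times with absolute constants. We do not know whether the $\epsilon$ in Theorem 9(b) can be removed. It would also be useful to replace the linear programs in Algorithm 1 by local computations with practical constants.

## Appendix A: Basic facts and proof of Lemma 1

*Proof of Lemma 1.* If $x$ is such a state and $f\in\mathcal F$, then $f(s)=rf+xLf\le\mu f+t$.

Conversely, the linear program $\min\{|x|:x\ge0,\ e_s-xL\le\mu\}$ has dual $\max\{f(s)-\mu f:f\in\mathcal F\}$. The dual is feasible and bounded by $t$, so the primal has an optimizer $x$ with $|x|\le t$. Let $r=e_s-xL$. If $r(v)<0$, then $x(v)>0$. Slightly decreasing $x(v)$ keeps $r(v)$ negative and increases no other coordinate of $r$, contradicting optimality. Hence $r\ge0$. ∎

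We record five facts for later use. Given $f\in\mathcal F$, write $H=\max f$ and $W_a=\{v\in V:f(v)>H-a\}$ for $0<a\le H$.

**(F1)** For $f\in\mathcal F$ and a possibly randomized stopping time $\tau$ of finite mean, Dynkin's formula gives
$$\mathbb E_sf(X_\tau)\ge f(s)-\mathbb E_s\tau.$$

**(F2)** If $r$ is a measure with $|r|\le1$ and $rf\ge H-b$, then $r(W_a)\ge1-b/a$. This follows from $rf\le H-a+a\,r(W_a)$.

**(F3)** If $Lg\le\mathbf 1$ and $b\ge0$, then $(g-b)_+\in\mathcal F$. Indeed, where $g>b$ we have $L(g-b)_+\le L(g-b\mathbf 1)\le1$, and elsewhere $L(g-b)_+\le0$.

**(F4)** For $0<t<\infty$, a set $A$ is a $t$-cluster if and only if some $f\in\mathcal F$ vanishes outside $A$ and has maximum $t$.

For "if", apply (F1) at $\tau_A$; there is nothing to prove if $\operatorname{esc}(A)=\infty$. For "only if" with $\operatorname{esc}(A)<\infty$, note that $Lh_A=1$ on $A$ and $Lh_A\le0$ elsewhere, and scale $h_A$ down. If $\operatorname{esc}(A)=\infty$, then $A$ contains a nonempty set $B$ that the chain never leaves, and we take $f=t\mathbf 1_B$. In particular, by (F3), $W_a$ is an $a$-cluster.

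**(F5)** If $\mu$ is a $t$-cover, stacking the DP states from Lemma 1 gives nonnegative matrices $Q,Y$ with
$$I=Q+YL,\qquad Y\mathbf 1\le t\mathbf 1,\qquad Q\mathbf 1\le\mathbf 1,\qquad Q(s,\cdot)\le\mu\ \text{ for all } s.$$

## Appendix B: Proof of Theorem 2

For the lower bound, take DP states of depth at most $\eta/\alpha$ and put $\mu=\max_{s\in S}r^s$. Suppose $s\in S$ and $\alpha h_A(s)\ge\eta+\gamma$. Since $h_A\in\mathcal F$ and $\alpha h_A\le\mathbf 1_A$, Lemma 1 gives $\eta+\gamma\le\mu(A)+\eta$. Summing over disjoint sets proves the bound.

For the upper bound, let $\theta=\eta-\gamma$. Among all families of pairs $(A_i,s_i)$ with disjoint $A_i$ and $s_i\in A_i\cap S$, including the empty family, choose one maximizing
$$\sum_i\big(\alpha h_{A_i}(s_i)-\theta\big).$$
No term is negative, so the family has at most $N_S(\theta/\alpha)$ members. We claim that for all $A\subset V$ and $s\in S$,
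$$\sum_i\mathbb P_{s_i}(X\text{ visits }A)\ \ge\ \alpha h_A(s)-\theta. \tag{3}$$
To see this, replace each $A_i$ by $A_i\setminus A$, add the pair $(A,s)$, and discard pairs whose terms are negative. Since $\alpha h_{A_i}(s_i)$ is the probability of staying in $A_i$ until being killed, it falls by at most $\mathbb P_{s_i}(X\text{ visits }A)$. The objective cannot increase, which gives (3).

Now let $f\in\mathcal F$ and $s\in S$. Put $g=\alpha f$ and $A=\{g>\gamma\}$. By (F1) at $\tau_A$, we have $\alpha h_A(s)\ge g(s)-\gamma$. For $v\in A$, (F1) at deterministic times gives
$$\pi_vg=\alpha\int_0^\infty\mathbb E_vg(X_u)\,du\ \ge\ \alpha\int_0^\infty(\gamma-\alpha u)_+\,du=\frac{\gamma^2}2 .$$
Set $\mu=2\gamma^{-2}\sum_i\pi_{s_i}$. The strong Markov property and (3) yield
$$\mu g\ \ge\ \sum_i\mathbb P_{s_i}(X\text{ visits }A)\ \ge\ g(s)-\gamma-\theta=g(s)-\eta.$$
Thus $f(s)\le\mu f+\eta/\alpha$. By Lemma 1, $K_S(\eta/\alpha)\le|\mu|\le2\gamma^{-2}N_S(\theta/\alpha)$. ∎

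## Appendix C: Analysis of Algorithm 1

### C.1 Proof of Lemma 4

Let $\zeta$ be an independent exponential time of mean 18. Write $\Pi=\Pi_{1/18}$ and $q_A(s)=\mathbb P_s(\tau_A>\zeta)$, and note that $q_A(s)\le h_A(s)/18$.

We maintain a list of pairs $(A_i,s_i)$, initially empty, with disjoint $A_i$ and $q_{A_i}(s_i)\ge1/18$. Every $A_i$ is therefore a 1-cluster. Put
$$\mu=\frac65\sum_i\Pi(s_i,\cdot),\qquad \Psi=\sum_i\Big(q_{A_i}(s_i)-\frac1{18}\Big)\le n.$$
If $\mu$ is a $D$-cover, we are done. Otherwise choose $f\in\mathcal F$ with $\mu f<H-D$; in particular $H>D$. Let $A=W_{324}$, and let $s$ maximize $f$.

Applying (F1) and (F2) at time $\tau_A\wedge\zeta$ gives
$$q_A(s)\ge1-\frac{18}{324}=\frac{17}{18}.$$
For $v\in A$, (F1) gives $\Pi f(v)\ge f(v)-18>H-D$. Let $p_i$ be the probability that the chain from $s_i$ visits $A$ by time $\zeta$. By the strong Markov property and the memorylessness of $\zeta$,
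$$H-D>\mu f\ge\frac65(H-D)\sum_ip_i.$$
Hence $\sum_ip_i<5/6$.

Replace each $A_i$ by $A_i\setminus A$, add $(A,s)$, and discard pairs with $q<1/18$. Since $q_{A_i\setminus A}(s_i)\ge q_{A_i}(s_i)-p_i$, the potential $\Psi$ increases by at least
$$\frac{17}{18}-\frac1{18}-\frac56=\frac1{18}.$$
The procedure therefore stops after at most $18n$ updates. ∎

### C.2 Proof of Lemma 5

Suppose some $f\in\mathcal F$ has $\frac34\mu f<H-D'$. Then $H>D'=21\cdot820D$ and $\mu f<\frac43H$. Consider the nested sets
$$A=W_1,\qquad B=W_D,\qquad W'=W_{40D},\qquad W''=W_{820D}.$$
Property (C1) follows from (F4). For $s\in A$, (F1) and (F2) at time $\tau_B\wedge1$ give $\mathbb P_s(\tau_B>1)\ge1-2/D$, which proves (C2).

For (C3), let $\beta=\mu(W'')$. On $W''$ we have $f\ge\frac{20}{21}H$, so
$$\beta\le\frac43\cdot\frac{21}{20}=\frac75.$$
Take $Q,Y$ from (F5). Since $Qf\ge f-D\mathbf 1$, (F2) gives
$$Q(s,W')\ge\tfrac{19}{20}\quad(s\in B),\qquad\qquad Q(y,W'')\ge\tfrac{19}{20}\quad(y\in W').$$
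In particular $\beta\ge\frac{19}{20}$. For $s\in B$ and $v\in W''$, we use $Q(s,y)\le\mu(y)$ and $Q(y,v)\le\mu(v)$ to obtain
$$
\begin{aligned}
Q^2(s,v)&\ge\sum_{y\in W'}Q(s,y)\mu(v)-\sum_{y\in W'}Q(s,y)\big(\mu(v)-Q(y,v)\big)\\
&\ge\tfrac{19}{20}\mu(v)-\sum_{y\in W'}\mu(y)\big(\mu(v)-Q(y,v)\big)=:\sigma(v).
\end{aligned}
$$
The right side does not depend on $s$. Moreover, since $\frac{19}{20}\le\beta\le\frac75$,
$$\sum_{v\in W''}\sigma(v)\ \ge\ \tfrac{19}{20}\beta-\beta\big(\beta-\tfrac{19}{20}\big)=\beta\big(\tfrac{19}{10}-\beta\big)\ \ge\ \tfrac7{10}.$$
Let $\nu$ be the positive part of $\sigma$ on $W''$, normalized to have mass 1. Then $Q^2(s,\cdot)\ge\frac23\nu$ for every $s\in B$. Finally, $Q^2=I-(Y+QY)L$, so each row of $Q^2$ is the residual of a DP state of depth at most $2D$. ∎

### C.3 Proof of Proposition 6

The matrix $L_U$ is the Laplacian of the chain killed on entering $U$. Subsets of $V\setminus U$ therefore have the same exit times under $L_U$ and $L$. A DP state for $L_U$, extended by zero, is a DP state for $L$ with the same residual outside $U$. Hence clusters and cores for $L_U$ are also clusters and cores for $L$.

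Each execution of line 5 enlarges $U$, so the algorithm stops. The sets $A_i$ are disjoint by construction, and $|\mu_0|\le\frac34\cdot\frac65\ell=\frac9{10}\ell$.

For (2), let $f=(g-b)_+$ and $a=\max g-b$. By (F3), $f\in\mathcal F$. Since $f$ vanishes on $U$, its restriction to $V\setminus U$ satisfies $L_Uf\le\mathbf 1$. The cover property gives
$$a-D'\le\mu_0f\le a\,\mu_0(\{g>b\}).\qquad∎$$

## Appendix D: Proofs of Theorem 3 and Corollary 7

*Proof of Theorem 3.* For the second inequality, let $\mu$ be an $\epsilon t$-cover and $A$ a $t$-cluster. The function from (F4) gives $t\le t\mu(A)+\epsilon t$, so $\mu(A)\ge1-\epsilon$. Now sum over disjoint clusters.

For the first inequality, scale so that $t=1$, apply Proposition 6, and put
$$\mu=\sum_{i\le j}\nu_i+\frac{10}9\mu_0.$$
Then $|\mu|\le j+\ell\le N(1)$. We show that $\mu$ is a $16D'$-cover, which suffices because $16D'<10^8$. Let $f\in\mathcal F$. We may assume $b:=H-10D'>0$.

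If $f\le b$ on $U$, then (2) gives $\mu_0(\{f>b\})\ge\frac9{10}$, and so $\mu f\ge b$.

Otherwise $f(s)>b$ for some $s\in A_i$ with $i\le j$. Let $r$ be the residual from (C3). The measure $r-\frac23\nu_i$ has mass at most $\frac13$, so
$$b-2D\le rf\le\tfrac23\nu_if+\tfrac13H.$$
Therefore $\mu f\ge\nu_if\ge H-15D'-3D\ge H-16D'$. ∎

*Proof of Corollary 7.* Let $d$ be the degree measure, which is stationary for $P$. Start the chain from $d$ restricted to $A$ and normalized. At every time its law is at most $d/d(A)$, so $\mathbb P(\tau_A\le u)\le u(\alpha+\Phi(A))$. Integrating gives
$$\operatorname{esc}(A)\ge\frac1{2(\alpha+\Phi(A))}.$$
Hence $N(2t)\ge M(1/(8t))$, and Theorem 3 with $\epsilon=1/2$ gives the lower bound.

For the upper bound, let $\phi=\min_{\emptyset\ne B\subset A}\Phi(B)$. The local Cheeger inequality for weighted undirected graphs [5] states that
$$\langle g,(I-P)g\rangle_d\ge\tfrac12\phi^2\langle g,g\rangle_d\qquad\text{for all } g \text{ supported on } A.$$
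It applies here because symmetrizing an Eulerian graph preserves degrees, cuts and this quadratic form. The same bound holds for $L=\alpha I+(1-\alpha)(I-P)$, since $\phi\le1$.

The semigroup killed outside $A$ thus has $\ell^2(d)$ norm at most $e^{-u\phi^2/2}$ at time $u$. Applying it to $\mathbf 1_A$ gives $\mathbb P_s(\tau_A>u)\le\min\{1,\sqrt m\,e^{-u\phi^2/2}\}$, and so $\operatorname{esc}(A)\le(2+\ln m)/\phi^2$. Every $(t/C)$-cluster therefore contains a set of conductance at most $\sqrt{C(2+\ln m)/t}$. Now use $K(t)\le N(t/C)$. ∎

## Appendix E: Proofs of Theorems 8 and 10

Both proofs use the following lemma. Put $\delta=1/(1000D')$.

**Lemma 11.** *Let $j,\ell$ be as in Proposition 6. If $\|Lg\|_\infty\le\delta\|g\|_\infty$ for all $g$ in a subspace $\mathcal G$, then $\dim\mathcal G\le j+\ell$.*

*Proof.* Let $\mathcal G'=\{g\in\mathcal G:\nu_ig=0\text{ for all }i\le j\}$. It suffices to show that $\dim\mathcal G'\le\ell$.

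Take $g\in\mathcal G'$ with $\max g=\|g\|_\infty=1$. For $s\in A_i$ with $i\le j$, the state $x$ and residual $r$ from (C3) give
$$g(s)=\big(r-\tfrac23\nu_i\big)g+xLg\le\tfrac13+2D\delta<0.98.$$
Applying (2) to $g/\delta$ with $b=0.98/\delta$ yields $\mu_0(\{g>0.98\})\ge0.95$. Since $0.95\cdot0.98^2>0.9$, scaling and changing sign give
$$\sum_v\mu_0(v)g(v)^2\ \ge\ \tfrac9{10}\|g\|_\infty^2\qquad\text{for all }g\in\mathcal G'. \tag{4}$$

In particular, $\mathcal G'$ has a basis $g_1,\dots,g_p$ that is orthonormal with respect to $\mu_0$. Fix $v$ and put $a=\sum_ig_i(v)^2$. The function $\sum_ig_i(v)g_i$ has value $a$ at $v$ and squared $\mu_0$-norm $a$. By (4), $a\ge\frac9{10}a^2$, so $a\le\frac{10}9$. Summing over $v$ against $\mu_0$ gives $p\le\frac{10}9|\mu_0|\le\ell$. ∎

*Proof of Theorem 8.* For the lower bound, assume $t_k<\infty$, let $t>t_k$, and run Algorithm 1 on $tL$. Then $j+\ell\le N(t)<k$, so Lemma 11 gives $t\lambda_k^\infty>\delta$. Let $t$ decrease to $t_k$.

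For the upper bound, let $A_1,\dots,A_k$ be disjoint $t$-clusters with $0<t<\infty$, and put $\kappa=4/t$. By (F4) and (F1), there are nodes $s_i$ with $\Pi_\kappa(s_i,A_i)\ge3/4$. The functions $g=\Pi_\kappa y$, with $y$ in the span of the $\mathbf 1_{A_i}$, form a $k$-dimensional space. Evaluating at the $s_i$ for which $|y|$ is largest on $A_i$ gives $\|g\|_\infty\ge\frac12\|y\|_\infty$. Hence
$$\|Lg\|_\infty=\kappa\|y-g\|_\infty\le3\kappa\|g\|_\infty=\frac{12}t\|g\|_\infty.$$
Let $t$ increase to $t_k$. ∎

*Proof of Theorem 10.* We first check that Algorithm 1 runs in polynomial time. It applies Lemma 4 at most $n$ times, and each application makes at most $18n$ updates. Testing a cover, finding a violating $f$, and computing $Q$ and $Y$ each require at most $n$ linear programs. The quantities $q_A$ and $\Pi$ solve linear systems. Each update retains only a list of sets and nodes, so bit lengths do not accumulate.

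We have $t_k=\infty$ exactly when there are at least $k$ closed communicating classes without killing, and these can be found directly. Otherwise $t_k=h_A(s)$ for some $s$ and some $A$ of finite escape time. By Cramer's rule, $t_k\in[2^{-b},2^b]$ for a computable integer $b$ that is polynomial in the input length.

Run Algorithm 1 on $tL$ for every power of two $t\in[\delta2^{-b}/24,\,2^b]$. Each run returns disjoint $t$-clusters of $L$. If it returns fewer than $k$, then Lemma 11 and Theorem 8 give $\delta/t<\lambda_k^\infty\le12/t_k$. Thus every run with $t\le\delta t_k/12$ returns at least $k$ clusters. The largest successful $t$ is therefore at least $\delta t_k/24$. ∎

## Appendix F: Proof of Theorem 9

We first show that a cover bounds the number of small eigenvalues.

**Lemma 12.** *Let $\mu$ be a $t$-cover for a Laplacian $L$, with $t>0$, and let $0<\eta<1/4$. At most $|\mu|/(1-4\eta)$ eigenvalues of $L$ have modulus at most $\eta^3/(2t)$.*

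*Proof.* Let $\kappa=\eta^2/(2t)$ and $\Pi=\Pi_\kappa$. Multiplying the identity in (F5) by $\Pi$ gives
$$\Pi=Z+\Delta,\qquad Z=Q\Pi,\qquad\Delta=\kappa Y(I-\Pi).$$
Each row of $Z$ has mass at most 1 and is dominated by $\mu\Pi$. The matrix $\bar\Delta$ of absolute values of the entries of $\Delta$ has row sums at most $\eta^2$. For $\xi>0$, define the strictly positive measure
$$\rho=(\mu\Pi+\xi\mathbf 1^{\mathsf T})\sum_{i\ge0}\bar\Delta^i.$$
Then $\rho\ge\mu\Pi$, $\ \rho\bar\Delta\le\rho$, and $|\rho|\le(|\mu|+\xi n)/(1-\eta^2)$.

We work in complex $\ell^2(\rho)$. By Cauchy–Schwarz, $|\Delta g|^2\le\eta^2\bar\Delta|g|^2$ pointwise, so $\Delta$ has operator norm at most $\eta$. The Hilbert–Schmidt norm of $Z$ satisfies
$$\|Z\|_{\mathrm{HS}}^2=\sum_{s,v}\rho(s)\frac{Z(s,v)^2}{\rho(v)}\le\sum_{s,v}\rho(s)Z(s,v)\le|\rho|.$$

Schur triangularization gives an orthonormal basis $(u_i)$ with $\langle\Pi u_i,u_i\rangle=\kappa/(\kappa+\lambda_i)$. If $|\lambda_i|\le\eta\kappa$, this number has modulus at least $1-\eta$, and so $\|Zu_i\|\ge1-2\eta$. There are thus at most $|\rho|/(1-2\eta)^2$ such indices. Let $\xi\to0$ and use $(1-2\eta)^2(1-\eta^2)\ge1-4\eta$. ∎

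*Proof of part (b).* Put $\eta=\epsilon/4$. For any $t>0$ with $|\lambda_k|\le\eta^3/(2Ct)$, Lemma 12 and Theorem 3 give
$$(1-\epsilon)k\le K(Ct)\le N(t).$$
Hence $t_{\lceil(1-\epsilon)k\rceil}\ge\epsilon^3/(128C|\lambda_k|)$. ∎

*Proof of part (a).* It suffices to show that, for any reversible $L$, the output of Proposition 6 satisfies $\lambda_{j+\ell+1}\ge c$ whenever $j+\ell<n$. Indeed, we may then apply this to $tL$ for any $t>t_k$, where $j+\ell<k$.

Let $B=B_1\cup\dots\cup B_j$ and $L'=L+\operatorname{diag}(\mathbf 1_B)$. This Laplacian is self-adjoint in $\ell^2(\omega)$, and it adds killing at rate 1 on $B$. We show that $L'$ has at most $\ell$ small eigenvalues, and then that $L$ has at most $j$ more.

*Step 1.* We claim that $\frac{20}{19}\mu_0$ is a $100D'$-cover for $L'$. Let $f\ge0$ satisfy $L'f\le\mathbf 1$, and assume $H=\max f>100D'$. From $s\in U$, (C2) shows that the $L'$-chain is killed by time 1 with probability at least $(1-e^{-1})/2>0.3$. By (F1) for $L'$,
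$$f(s)\le1+0.7H\le H-20D'.$$
Since $Lf\le L'f\le\mathbf 1$, (2) gives $\mu_0(\{f>H-20D'\})\ge\frac{19}{20}$, which proves the claim.

This cover has mass at most $\frac{18}{19}\ell$. By Lemma 12 with $\eta=1/76$, at most $\ell$ eigenvalues of $L'$ are at most
$$c_1:=\frac{1}{76^3\cdot200D'}.$$

*Step 2.* Let $\kappa=1/(24D)$ and $\Pi=\Pi_\kappa$, defined from $L$. This matrix is stochastic and self-adjoint. For $s\in B_i$, the state $x$ and residual $r$ from (C3) give
$$\Pi(s,\cdot)=r\Pi+\kappa x(I-\Pi)\ \ge\ \tfrac23\nu_i\Pi-\kappa x\Pi,\qquad|\kappa x\Pi|\le\tfrac1{12}.$$
Hence, for $s,s'\in B_i$,
$$\sum_v\min\{\Pi(s,v),\Pi(s',v)\}\ge\tfrac23-\tfrac2{12}=\tfrac12.$$

For a real function $g$, put $\Gamma(s)=\sum_v\Pi(s,v)(g(s)-g(v))^2$. Summing the inequality $(g(s)-g(s'))^2\le2(g(s)-g(v))^2+2(g(s')-g(v))^2$ against the minimum above yields
$$(g(s)-g(s'))^2\le4\Gamma(s)+4\Gamma(s')\qquad(s,s'\in B_i). \tag{5}$$

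Partition $B$ into the sets $B_i'=B_i\setminus(B_1\cup\dots\cup B_{i-1})$. Suppose that $\sum_{s\in B_i'}\omega(s)g(s)=0$ for every $i$, which imposes at most $j$ linear conditions. For each nonempty $B_i'$, (5) gives
$$\sum_{s\in B_i'}\omega(s)g(s)^2=\frac1{2\omega(B_i')}\sum_{s,s'\in B_i'}\omega(s)\omega(s')(g(s)-g(s'))^2\le4\sum_{s\in B_i'}\omega(s)\Gamma(s).$$
By the spectral theorem,
$$\sum_s\omega(s)\Gamma(s)=2\langle g,(I-\Pi)g\rangle_\omega\le\frac2\kappa\langle g,Lg\rangle_\omega.$$
Summing over $i$, we conclude that
$$\langle g,L'g\rangle_\omega\le(1+192D)\langle g,Lg\rangle_\omega.$$

Within the span of the first $j+\ell+1$ eigenvectors of $L$, the linear conditions leave a subspace of dimension at least $\ell+1$. By the min-max principle and Step 1, $(1+192D)\lambda_{j+\ell+1}\ge c_1$. ∎
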